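# On the Generative Discrepancy of Multimodal VAEs: A Counterexample and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture-based multimodal variational autoencoders (VAEs) reconstruct all modalities from a random subset of them. The main theorem of Daunhawer et al. (2022) asserts that their objective stays below the expected log-evidence by at least $\Delta$, the average conditional entropy of the omitted modalities. We set out to simplify its proof, but **the theorem is false as stated, so no proof at full strength exists**. It has a counterexample for every data distribution and mixture with $\Delta>0$. We prove a corrected bound in a few lines from $\log t\le t-1$. In this bound, conditional entropy is replaced by the conditional total correlation of the parts of the data that the decoder treats as independent. The bound is optimal up to the entropy of the mixture weights. To the same accuracy, it determines when the published inequality does hold.

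## 1 Introduction

Multimodal VAEs are often trained by encoding some modalities and decoding all of them (Shi et al., 2019; Sutter et al., 2021). Daunhawer et al. (2022) observed that such models produce worse samples than unimodal VAEs. As an explanation, their Theorem 1 asserts that all encoder and decoder parameters satisfy

$$
\mathbb E_{p(x)}[\log p(x)]\;\ge\;\mathcal L_{\mathcal S}+\Delta,
\qquad
\Delta=\sum_{A\in\mathcal S}\omega_A\,H(X_{\bar A}\mid X_A).
\tag{1}
$$

Here $\mathcal L_{\mathcal S}$ is the training objective, $\omega_A$ is the probability of encoding the subset $A$, and $\bar A$ is its complement.

Can (1) hold in this generality? Let the modalities be two independent fair bits, each encoded with probability $1/2$. Let the prior and both encoders be $\mathcal N(0,1)$, and let the decoder output two independent fair bits. The KL terms vanish, so
$$\mathcal L_{\mathcal S}=-2\log2=\mathbb E_{p(x)}[\log p(x)].$$
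Since $\Delta=\log 2$, inequality (1) would give $0\ge\log2$.

The published argument counts $\Delta$ twice: this reconstruction cost is already part of the entropy of the data. Nevertheless, sub-sampling can create an irreducible gap when the decoder factorizes. We identify this gap and give a short proof that uses none of the original lemmas.

## 2 Related work

The family studied by Daunhawer et al. (2022) contains the MMVAE (Shi et al., 2019), the MoPoE-VAE (Sutter et al., 2021), and a special case of the MVAE (Wu and Goodman, 2018). Their argument for (1) passes through an information bottleneck objective and a decomposition of conditional entropy. Hirt et al. (2024) and Senellart and Allassonnière (2025) quote (1) with the model's log-likelihood on the left. Our counterexample also applies to that version. We know of no earlier report of the error.

The ingredients of our analysis are known.

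- Alemi et al. (2018) show that rate plus distortion is at least the data entropy. Our counterexample is their *auto-decoding limit*, and our sharpness construction adapts their *auto-encoding limit*.
- Hirt et al. (2024) split the mixture objective into rate, self-reconstruction and cross-prediction terms. We use the same split.
- Huang et al. (2022, Theorem 1) show that conditional total correlation bounds the loss of a non-autoregressive translation model from below. We apply their argument to the cross-prediction term.
- Wolff et al. (2022) show that cross-prediction with a restricted decoder can discard variation within a class. This is closely related to the mechanism quantified here.

Our contribution is to refute (1) and to combine these ideas into a nearly sharp replacement.

## 3 Multimodal VAEs and their decoders

Let $X=(X_1,\dots,X_M)\sim p$ consist of discrete random vectors with $H(X)<\infty$. We keep the notation of Daunhawer et al. (2022), with encoders $p_\theta(z\mid x_A)$, prior $q(z)$ and decoder $q_\phi(x\mid z)$. Appendix A lists our conventions.

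### 3.1 The mixture-based objective

**Definition 1.** Let $\mathcal S$ be a family of non-empty subsets of $\{1,\dots,M\}$, with positive weights $\omega_A$ summing to one. Write $\mathbb E_A$ for expectation under $p(x)p_\theta(z\mid x_A)$, and set

$$
D_A=-\mathbb E_A[\log q_\phi(x\mid z)],\qquad
R_A=\mathbb E_A\!\left[\log\frac{p_\theta(z\mid x_A)}{q(z)}\right],\qquad
\mathcal L^\beta_{\mathcal S}=-\sum_{A\in\mathcal S}\omega_A(D_A+\beta R_A).
$$

The objective in (1) is $\mathcal L_{\mathcal S}=\mathcal L^1_{\mathcal S}$. The MMVAE weights the singletons uniformly, and the MoPoE-VAE weights all non-empty subsets uniformly. We write $H(\omega)=-\sum_A\omega_A\log\omega_A\le\log|\mathcal S|$. We write $\mathcal L$ for the ordinary evidence lower bound (ELBO) with the mixture encoder $\sum_A\omega_Ap_\theta(z\mid x_A)$.

### 3.2 The family of factorized decoders

**Definition 2.** Let $\Pi$ partition the coordinates of $X$ into blocks $Y_1,\dots,Y_n$. A model is *$\Pi$-factorized* if $q_\phi(x\mid z)=\prod_jq_\phi(y_j\mid z)$. Define

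$$
\Gamma_\Pi=\sum_{A\in\mathcal S}\omega_A\Big\{\sum_{j=1}^nH(Y_j\mid X_A)-H(X\mid X_A)\Big\}.
$$

The expression in braces is the conditional total correlation of the blocks. It is non-negative, and it vanishes exactly when the blocks are independent given $X_A$. Typical blocks are modalities, pixels or tokens. With a single block, every model is $\Pi$-factorized and $\Gamma_\Pi=0$. The definition therefore excludes no model.

## 4 Sub-sampling limits the ELBO through the decoder

### 4.1 An intuition about the gap

An encoder that sees only $X_A$ leaves at least $H(X_{\bar A}\mid X_A)$ nats to be paid in reconstruction. However, the true distribution pays the same amount. By the chain rule,

$$
\mathbb E_{p(x)}[\log p(x)]=-\sum_{A\in\mathcal S}\omega_AH(X_A)-\Delta.
\tag{2}
$$

Uncertainty about the omitted modalities thus need not open a gap, since a decoder can model it. A factorized decoder, however, cannot model the *dependence* between blocks that remains once $X_A$ is known. The latent code cannot supply this dependence, because it is computed from $X_A$ alone.

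### 4.2 A formalization of the gap

We first show that the failure of (1) does not depend on a special choice of data.

**Proposition 1.** *For any $p$, $\mathcal S$ and prior $q$, take $p_\theta(z\mid x_A)=q(z)$ and $q_\phi(x\mid z)=p(x)$. This model maximizes $\mathcal L_{\mathcal S}$ globally, its marginal distribution is $p$, and*
$$\mathcal L_{\mathcal S}=\mathcal L=\mathbb E_{p(x)}[\log p(x)].$$
*In particular, it violates (1) whenever $\Delta>0$.*

Hence restricting (1) to optimal parameters does not repair it. The following statement replaces it.

**Theorem 1.** *Fix $p$, $\mathcal S$, $\Pi$ and $\beta\in[0,1]$. Every $\Pi$-factorized model satisfies*

$$
\beta\,\mathbb E_{p(x)}[\log p(x)]\;\ge\;\mathcal L^\beta_{\mathcal S}+(1-\beta)\Delta+\Gamma_\Pi.
\tag{3}
$$

*In particular,*

$$
\mathbb E_{p(x)}[\log p(x)]\;\ge\;\mathcal L_{\mathcal S}+\Gamma_\Pi,
\tag{4}
$$

*where $\Gamma_\Pi\ge0$ does not depend on the encoders, the decoder parameters or the prior.*

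Little room is left for improvement.

**Proposition 2.** *For any $p$, $\mathcal S$ and $\Pi$, there is a $\Pi$-factorized model for which the two sides of (3) differ by exactly $\beta H(\omega)$, for all $\beta\in[0,1]$.*

The three proofs are in Appendices B.1–B.3. Together, Theorem 1 and Proposition 2 give

$$
\Gamma_\Pi\;\le\;\inf\big\{\mathbb E_{p(x)}[\log p(x)]-\mathcal L_{\mathcal S}\big\}\;\le\;\Gamma_\Pi+H(\omega),
$$

where the infimum runs over all $\Pi$-factorized models. For the MMVAE, this determines the irreducible gap to within $\log M$ nats, whatever the dimension of the data.

### 4.3 Implications of Theorem 1

First, we can say when the published inequality is true.

**Corollary 1.** *Fix $p$, $\mathcal S$ and $\Pi$.*

1. *If $\Gamma_\Pi\ge\Delta$, then (1) holds for every $\Pi$-factorized model.*
2. *If $\Gamma_\Pi<\Delta-H(\omega)$, then (1) fails for some $\Pi$-factorized model.*
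3. *With unrestricted decoders, (1) holds for every model if and only if $\Delta=0$.*

Second, $\Delta$ keeps a meaning for arbitrary decoders. At $\beta=0$, inequality (3) shows that the average reconstruction loss is at least $\Delta$, which Daunhawer et al. correctly establish in the course of their argument. As $\beta$ increases, the coefficient of $\Delta$ decreases linearly, and it reaches zero at the ELBO. No larger coefficient is valid for all data, because $\Delta$ can be arbitrarily large while the slack in Proposition 2 stays fixed.

Third, the tighter objective $\mathcal L$ obeys almost the same bound.

**Corollary 2.** *Every $\Pi$-factorized model satisfies*
$$\mathbb E_{p(x)}[\log p(x)]\ge\mathcal L+\Gamma_\Pi-H(\omega).$$

Both corollaries are proved in Appendix B.4.

## 5 Examples

We consider an idealized version of PolyMNIST (Sutter et al., 2021) in which all quantities can be computed exactly. Let $M\ge2$ and $X_i=(C,B_i)$, where $C$ is a shared label. The backgrounds $B_i$ are independent of each other and of $C$. Each consists of $k\ge1$ independent fair bits, with every bit copied into $m$ pixels. For the MMVAE,

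$$H(X)=H(C)+Mk\log2,\qquad \Delta=(M-1)k\log2.$$

### 5.1 No gap despite modality-specific variation

Let every encoder output $z=C$, let the prior be the law of $C$, and decode with $\prod_ip(x_i\mid C=z)$. Then $R_A=H(C)$ and $D_A=Mk\log2$, so $\mathcal L_{\mathcal S}=-H(X)$. The gap is zero for every $k$.

This model factorizes across modalities and always generates the correct label from any one modality. Thus (1) also fails, by an arbitrarily large amount, for coherent models that use their latent code.

### 5.2 A gap for pixelwise decoders

Now make every coordinate its own block. Each of the $(M-1)km$ omitted pixels has conditional entropy $\log 2$, so

$$\Gamma_\Pi=(m-1)(M-1)k\log 2=(m-1)\Delta.$$

For $m=1$, the model of Section 5.1 is already pixelwise, and the gap is zero. For $m\ge2$, every pixelwise model satisfies (1), and the bound $\Gamma_\Pi$ grows linearly with $M$. The value of $\Delta$ is the same in both cases.

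Without sub-sampling, a pixelwise model attains zero gap for every $m$: take $z=x$, the prior $p$, and the decoder that copies $z$. The gap therefore arises from sub-sampling and factorization together.

## 6 Discussion

**Implications and scope.** Our results do not contradict the experiments of Daunhawer et al. (2022). Pixelwise decoders are common, and the pixels of an image typically remain dependent given another modality. In that situation, Theorem 1 gives a positive gap. The results do rule out an explanation based only on the amount of modality-specific information. Appendix B.5 locates the invalid step in the published argument.

**Limitations.** Theorem 1 concerns the training objective, and does not by itself bound sample quality. It requires decoders to be probability mass functions, so continuous likelihoods must first be discretized. Proposition 2 chooses the prior and the subset encoders freely, as the original definition of the family allows. Under further constraints, such as Gaussian or product-of-experts encoders, Theorem 1 still holds but the smallest gap may be larger.

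## 7 Conclusion

The conditional entropy of the omitted modalities bounds the reconstruction loss of a mixture-based multimodal VAE, but not its ELBO gap. Up to $H(\omega)$, the irreducible gap is the conditional total correlation between the blocks of the decoder.

## References

- Alemi, A. A., Poole, B., Fischer, I., Dillon, J. V., Saurous, R. A., and Murphy, K. (2018). Fixing a broken ELBO. *ICML*. arXiv:1711.00464.
- Daunhawer, I., Sutter, T. M., Chin-Cheong, K., Palumbo, E., and Vogt, J. E. (2022). On the limitations of multimodal VAEs. *ICLR*. arXiv:2110.04121.
- Hirt, M., Campolo, D., Leong, V., and Ortega, J.-P. (2024). Learning multi-modal generative models with permutation-invariant encoders and tighter variational objectives. *TMLR*. arXiv:2309.00380.
- Huang, F., Tao, T., Zhou, H., Li, L., and Huang, M. (2022). On the learning of non-autoregressive transformers. *ICML*. arXiv:2206.05975.
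- Senellart, A. and Allassonnière, S. (2025). Bridging the inference gap in multimodal variational autoencoders. arXiv:2502.03952.
- Shi, Y., Siddharth, N., Paige, B., and Torr, P. H. S. (2019). Variational mixture-of-experts autoencoders for multi-modal deep generative models. *NeurIPS*. arXiv:1911.03393.
- Sutter, T. M., Daunhawer, I., and Vogt, J. E. (2021). Generalized multimodal ELBO. *ICLR*.
- Wolff, J., Klein, T., Nabi, M., Krishnan, R. G., and Nakajima, S. (2022). Mixture-of-experts VAEs can disregard variation in surjective multimodal data. arXiv:2204.05229.
- Wu, M. and Goodman, N. (2018). Multimodal generative models for scalable weakly-supervised learning. *NeurIPS*. arXiv:1802.05335.

## A Definitions

For discrete random vectors, $H(U)=-\mathbb E[\log p(U)]$ and $H(V\mid U)=-\mathbb E[\log p(V\mid U)]$. In particular, $H(X\mid X_A)=H(X_{\bar A}\mid X_A)$, so Definition 2 gives

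$$
\sum_{A\in\mathcal S}\omega_A\sum_jH(Y_j\mid X_A)=\Delta+\Gamma_\Pi.
\tag{5}
$$

The latent variable may be discrete or continuous. The prior and the encoders are densities with respect to a common measure. Both $D_A$ and $R_A$ lie in $[0,\infty]$. When $\beta=0$, terms multiplied by $\beta$ are omitted.

## B Proofs

### B.1 Proof of Theorem 1

Fix $A\in\mathcal S$. We may assume $D_A+\beta R_A<\infty$, since otherwise (3) is trivial. Split each block as $y_j=(u_j,v_j)$, where $u_j$ holds the coordinates that belong to $x_A$. Either part may be empty. The decoder then reads
$$q_\phi(x\mid z)=q_\phi(x_A\mid z)\prod_jq_\phi(v_j\mid u_j,z).$$
Consider the ratios

$$
r_0=\frac{q(z)\,q_\phi(x_A\mid z)}{p(x_A)\,p_\theta(z\mid x_A)},
\qquad
r_j=\frac{q_\phi(v_j\mid u_j,z)}{p(v_j\mid x_A)}\quad(1\le j\le n).
$$

Under $\mathbb E_A$, the denominator of $r_0$ is the law of $(x_A,z)$. The denominator of $r_j$ is the law of $v_j$ given $(x_A,z)$, because the encoder sees only $x_A$. Each numerator is a probability distribution over the same variables as its denominator. Hence each ratio $r$ has $\mathbb E_A[r]\le1$, and $\log r\le r-1$ gives $\mathbb E_A[\log r]\le0$.

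Since $q_\phi(x_A\mid z)\le1$ and $\beta\le1$, we have $\log q_\phi(x_A\mid z)\le\beta\log q_\phi(x_A\mid z)$. Therefore

$$
\log q_\phi(x\mid z)-\beta\log\frac{p_\theta(z\mid x_A)}{q(z)}
\;\le\;\beta\log\big(r_0\,p(x_A)\big)+\sum_{j=1}^n\log\big(r_j\,p(v_j\mid x_A)\big).
$$

Taking expectations yields

$$-D_A-\beta R_A\le-\beta H(X_A)-\sum_jH(Y_j\mid X_A).$$

Average over $A$ and substitute (2) and (5) to obtain (3). ∎

### B.2 Proof of Proposition 1

For every $A$, the model has $R_A=0$ and $D_A=H(X)$. Hence $\mathcal L_{\mathcal S}=-H(X)=\mathbb E_{p(x)}[\log p(x)]$. The mixture encoder also equals the prior, so $\mathcal L$ has the same value. The marginal of the model is $\int q(z)p(x)\,dz=p(x)$. By (4) with a single block, no model has a larger value of $\mathcal L_{\mathcal S}$. ∎

### B.3 Proof of Proposition 2

Let the latent space consist of the pairs $(A,a)$ with $A\in\mathcal S$ and $\Pr(X_A=a)>0$. The encoder for $A$ deterministically outputs $z=(A,x_A)$. Take

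$$
q(A,a)=\omega_A\Pr(X_A=a),\qquad
q_\phi\big(x\mid(A,a)\big)=\prod_j\Pr(Y_j=y_j\mid X_A=a).
$$

Then $D_A=\sum_jH(Y_j\mid X_A)$ and $R_A=H(X_A)-\log\omega_A$. Averaging over $A$ and using (2) and (5) gives

$$
\mathcal L^\beta_{\mathcal S}
=\beta\,\mathbb E_{p(x)}[\log p(x)]-(1-\beta)\Delta-\Gamma_\Pi-\beta H(\omega).\qquad∎
$$

### B.4 Proofs of Corollaries 1 and 2

In Corollary 1, part 1 follows from (4), and part 2 follows from Proposition 2 at $\beta=1$. For part 3, use Proposition 1 if $\Delta>0$, and use (4) with a single block if $\Delta=0$.

For Corollary 2, bound the mixture density from below by its $A$-th term:

$$
\mathcal L
=\sum_A\omega_A\,\mathbb E_A\!\left[\log\frac{q(z)\,q_\phi(x\mid z)}{\sum_{A'}\omega_{A'}\,p_\theta(z\mid x_{A'})}\right]
\le\sum_A\omega_A\,\mathbb E_A\!\left[\log\frac{q(z)\,q_\phi(x\mid z)}{\omega_A\,p_\theta(z\mid x_A)}\right]
=\mathcal L_{\mathcal S}+H(\omega).
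$$

Now apply (4). ∎

### B.5 The invalid step in the published argument

Let $Z_A$ be the output of the encoder for $A$. In our notation, Appendix B.5 of Daunhawer et al. (2022) correctly reaches

$$
-\mathcal L_{\mathcal S}\;\ge\;\sum_{A\in\mathcal S}\omega_A\big\{H(X_A\mid Z_A)+R_A\big\}+\Delta,
$$

and then concludes (1). This would follow if the sum were at least $H(X)$. However, $R_A\ge I(X_A;Z_A)$ bounds the expression in braces from below only by $H(X_A)$. By (2), this bounds the sum only by $H(X)-\Delta$, a value that the model of Proposition 1 attains. The two occurrences of $\Delta$ cancel, leaving the ordinary bound $\mathcal L_{\mathcal S}\le\mathbb E_{p(x)}[\log p(x)]$.
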